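\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\title{Deficit Matching under Node Slack: Tight Size-Independent Bounds for Multichannel Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage schedulers for throughput and Age of Information (AoI) first choose a target for every node--channel pair and then track the targets with one matching per slot. The tracking errors, called deficits, are known to be stable, but the existing analysis gives no bound that is uniform in the network size. We determine the optimal order of such a bound when every channel is fully booked and every node is booked for at most a fraction $1-\eps$ of the slots. For reliable channels, a deterministic schedule keeps every deficit within $4\log_2(1/\eps)+40$ at all times, for any number of nodes and channels. Order $\log(1/\eps)$ is unavoidable in networks with $\Theta(\eps^{-1/2})$ channels. For channels with independent failures, a randomized policy gives every deficit an exponential tail on the scale $\kappa/\eps$. Here $\kappa$ depends on the success probabilities and the variance targets, and equals $1/p_{\min}$ when noise is shared in proportion to airtime. This scale is unavoidable already with three nodes and two channels. In their respective settings, both policies also keep each node's true AoI within a constant factor of the best possible at its throughput.
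\end{abstract}

\noindent\textbf{Keywords:} wireless networks, age of information, throughput, matching, discrepancy

\section{INTRODUCTION}

Large sensing systems collect updates from many devices over a shared set of channels whose quality differs from device to device. Wang and Hou~\cite{tsdm} proposed Two-Stage Deficit Matching (TSDM) to balance throughput and AoI in such systems. Its first stage assigns a target mean and temporal variance to each node--channel pair. Its second stage schedules matchings so that the deficit of each pair, which is its distance from the target trajectory, stays stable.

Stability guarantees only that the targets are met in the limit. Over a finite window, the quality of service depends on how large the deficits are. The stability proof in~\cite{tsdm} has constants that depend on the number of pairs and on the smallest coefficient in a decomposition into matchings. This leaves a basic question about the two-stage architecture: how closely can matchings track the targets, and must the error grow with the network?

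Three features make the question hard. The channels are coupled, because a node can use only one of them at a time. Every channel is fully booked, so a pair can catch up only by taking slots from other pairs. Finally, the targets may span arbitrarily many orders of magnitude, so the errors of many slow pairs can accumulate on one fast pair.

We show that the error need not grow with the network. The relevant quantity is the \emph{slack} $\eps$ of the nodes, which TSDM already requires to be positive. Our policies correct deficits by small transfers of airtime within each channel, which we call \emph{tilts}. The main step is to place the tilts so that, summed over all scales, they change the airtime of any one pair by a relative amount of at most $\eps$. The slack then absorbs all corrections at once, however many channels a node uses.

Our contributions, for fixed targets with slack $\eps\in(0,1/2]$, are the following.
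\begin{itemize}
\item We construct a sequence of matchings in which the number of transmissions of every pair is always within $4\log_2(1/\eps)+40$ of its target (Theorem~\ref{thm:th}). For reliable channels this bounds the deficits, and a node with throughput $\mu_i$ never has AoI above $20/\mu_i$.

\item For independent failures with known probabilities and acknowledgments, we give a policy whose deficits have exponential tails on the scale $\kappa_j/\eps$ on channel $j$, with $\kappa_j$ defined in Eq.~\eqref{eq:kappa} (Theorem~\ref{thm:trm}). It attains every first-stage target of TSDM, with expected AoI at most $1/((1-\eps)\mu_i)$ (Corollary~\ref{cor:targets}).

\item We prove that both orders are optimal in the worst case, among all policies that use every channel in every slot (Theorems~\ref{thm:lowlog} and~\ref{thm:lowlin}). Thus a constant failure probability raises the cost of small slack from logarithmic to linear in $1/\eps$.
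\end{itemize}
These results concern the second stage. They do not use the second-order AoI approximation, and they make no claim about the optimality of the first stage.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:tools} provides two tools, and Section~\ref{sec:policies} describes the policies. Sections~\ref{sec:th} and~\ref{sec:trm} bound their deficits. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{RELATED WORK}\label{sec:related}

Guo et al.~\cite{guo} describe a delivery process by its mean and temporal variance, and attain prescribed values with a deficit rule. Wang and Hou apply this approach to the throughput--AoI trade-off, first for interchangeable channels~\cite{tradeoff} and then for heterogeneous ones~\cite{tsdm}. We take the model and the definition of deficits from~\cite{tsdm}. These papers prove positive recurrence, but they do not determine the size of the deficits.

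For one reliable channel, tracking is the chairman assignment problem, for which Tijdeman~\cite{tijdeman} obtains an error below one. Baruah et al.~\cite{pfair} obtain the same bound for identical channels when only the total service of each node matters. Neither result controls the individual pairs of a multichannel system. Those matter when success probabilities depend on the channel.

Tracking pairwise rates by matchings has been studied for crossbar switches. Chang et al.~\cite{chang} obtain an error of $O(n^2)$ for $n$ ports. Tabatabaee et al.~\cite{tracking} obtain an error below one for two ports. Rosenblum et al.~\cite{rosenblum} show that without speedup the error must grow with $n$ if the rates vary and are revealed online. Recursive halving of a frame goes back to Gabow's edge coloring method~\cite{gabow}, and Szymanski~\cite{szymanski} uses it to reduce jitter. Each level of halving can add a rounding error, so the direct bound grows with the frame length.

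Size-independent guarantees are available when both sides of the switch have enough spare capacity. Giles and Hajek~\cite{giles} round periods to nested values, and Chuang et al.~\cite{chuang} emulate output queueing with speedup two. Koksal et al.~\cite{koksal} study the rounding of rates under speedup. Rounding rates upward is not possible in our setting, since no channel has a slot to spare.

We borrow several tools: rounding under two laminar families, sorting by weight to control a weighted sum~\cite{budish,shmoys}, exponential drift bounds~\cite{hajek}, and Schmidt's theorem on irregularities of distribution~\cite{schmidt}. The new ingredient in the upper bounds is the placement of the tilts.

\section{SYSTEM MODEL}\label{sec:model}

There are $N$ nodes and $M<N$ channels. In each slot $t=1,2,\dots$, a policy selects a \emph{matching}, which gives every channel to exactly one node and every node at most one channel. The choice may be randomized and may depend on all earlier outcomes. A transmission on pair $(i,j)$ succeeds with known probability $p_{ij}\in(0,1]$, independently of everything else.

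Let $S_{ij}(t)$ count the transmissions of pair $(i,j)$ in slots $1,\dots,t$. Let $Z_{ij}(t)$ indicate a success in slot $t$, and let $Z_i(t)=\sum_jZ_{ij}(t)$. The AoI of node $i$ satisfies $a_i(1)=1$ and $a_i(t+1)=1+(1-Z_i(t))a_i(t)$.

A target specifies throughputs $\mu_{ij}\ge0$, or equivalently airtimes $x_{ij}=\mu_{ij}/p_{ij}$. Write $\mu_i=\sum_j\mu_{ij}$. The target has \emph{slack} $\eps\in(0,1/2]$ if
\begin{equation}\label{eq:slack}
\sum_i x_{ij}=1\quad\forall j,\qquad 0<\rho_i:=\sum_jx_{ij}\le1-\eps\quad\forall i.
\end{equation}
Every first-stage output of TSDM satisfies Eq.~\eqref{eq:slack} for some $\eps>0$.

The normalized shortfalls of a pair and of a channel are
\[
G_{ij}(t)=tx_{ij}-\sum_{s\le t}\frac{Z_{ij}(s)}{p_{ij}},\qquad G_j(t)=\sum_iG_{ij}(t).
\]
Under every policy, $G_j$ is a martingale. A scheduler can only decide how this noise is shared. The target therefore also specifies shares $\theta_{ij}\ge0$, with $\sum_i\theta_{ij}=1$ and with $\theta_{ij}=0$ whenever $x_{ij}=0$. The \emph{deficit} of a pair is
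\begin{equation}\label{eq:deficit}
W_{ij}(t)=G_{ij}(t)-\theta_{ij}G_j(t).
\end{equation}
In TSDM, the variance targets $\sigma_{ij}^2$ correspond to
\begin{equation}\label{eq:theta}
\theta_{ij}=\frac{\sigma_{ij}}{p_{ij}\sqrt{v_j}},\qquad v_j=\sum_ix_{ij}\Big(\frac1{p_{ij}}-1\Big),
\end{equation}
and $W_{ij}$ is exactly the process shown to be positive recurrent in~\cite{tsdm}. We measure the noise of channel $j$ by
\begin{equation}\label{eq:kappa}
\kappa_j=\Big(\max_{i:\,x_{ij}>0}\frac1{p_{ij}}\Big)\sum_{i:\,x_{ij}>0}\frac{\theta_{ij}^2}{x_{ij}}.
\end{equation}
The sum lies between $1$ and $\max_i\theta_{ij}/x_{ij}$.

\begin{Example}[Reliable channels]
If all $p_{ij}=1$, then $G_j=0$ and $W_{ij}(t)=tx_{ij}-S_{ij}(t)$. For any $p_{ij}$, we call $\sup_{i,j,t}|S_{ij}(t)-tx_{ij}|$ the \emph{lag} of a sequence of matchings.
\end{Example}

\begin{Example}[Proportional shares]
If $\theta_{ij}=x_{ij}$, then $\kappa_j$ is the reciprocal of the smallest success probability used on channel $j$.
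\end{Example}

A node with throughput $\mu_i$ has average AoI at least $1/(2\mu_i)$, by Jensen's inequality for its inter-delivery times~\cite{kadota}. This is the benchmark for our AoI bounds.

\section{LAMINAR ROUNDING AND TRANSFERS WITHIN A CHANNEL}\label{sec:tools}

Our policies never schedule a pair with $x_{ij}=0$, so such pairs are omitted until Section~\ref{sec:lower}. For a vector $y$ and a set $U$ of pairs, write $y(U)=\sum_{e\in U}y_e$. A family of sets is \emph{laminar} if any two members are nested or disjoint.

\begin{lemma}[{\cite[Theorem 1]{budish}}]\label{lem:round}
Let $\mathcal L_1,\mathcal L_2$ be laminar families on a finite set. Every real vector $y$ is a convex combination of integer vectors $B$ such that
\[
\lfloor y(U)\rfloor\le B(U)\le\lceil y(U)\rceil
\]
for every singleton $U$ and every $U\in\mathcal L_1\cup\mathcal L_2$. For rational $y$, such a vector can be found, or sampled from such a combination, in polynomial time.
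\end{lemma}

When we consider a single channel, we drop the index $j$ and number its pairs so that $0<x_1\le\dots\le x_n$. Let $P_k=\{1,\dots,k\}$ be the $k$th \emph{prefix}, and let $X_k=x(P_k)$. Thus $X_0=0$ and $X_n=1$.

The second tool writes any zero-sum vector on a channel as a combination of fixed transfers. Represent pair $k$ by the interval $I_k=(X_{k-1},X_k]$. For $b\ge0$, define the \emph{shell} $C_b=(2^{-b-1},2^{-b}]$ and the probability vector
\[
\pi_b(k)=2^{b+1}\,|I_k\cap C_b|,
\]
where $|\cdot|$ is length. Let $b(k)$ be the index of the shell containing $X_k$. A \emph{transfer} $\nu$ consists of a set $U_\nu$ and a zero-sum vector $u_\nu$. There are two kinds:
\begin{align*}
&\text{for each pair }k:&&U_\nu=\{k\},&&u_\nu=\mathbf 1_k-\pi_{b(k)+1};\\
&\text{for each }0\le b\le b(1):&&U_\nu=\{k:b(k)\ge b\},&&u_\nu=\pi_{b+1}-\pi_b.
\end{align*}
Here $\mathbf 1_k$ is the $k$th unit vector.

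\begin{lemma}\label{lem:transfer}
Every vector $\eta$ with $\eta(P_n)=0$ satisfies $\eta=\sum_\nu\eta(U_\nu)u_\nu$. Moreover, for every pair $l$,
\[
\sum_\nu x(U_\nu)\,|u_\nu(l)|\le11x_l,\qquad \sum_\nu|u_\nu(l)|\le9.
\]
\end{lemma}

\begin{proof}
Telescoping gives $\mathbf 1_k-\pi_0=\sum_{\nu:\,k\in U_\nu}u_\nu$. Multiplying by $\eta_k$ and summing over $k$ proves the identity.

The pairs with $b(k)\ge b$ have total airtime at most $2^{-b}$. The first sum is therefore at most
\[
x_l+\sum_b2^{-b}\pi_{b+1}(l)+\sum_b2^{-b}\big(\pi_{b+1}(l)+\pi_b(l)\big)\le x_l+4x_l+6x_l.
\]

Let $n_b$ be the number of pairs with $b(k)=b$. The second sum is at most
\[
1+\sum_bn_b\pi_{b+1}(l)+\sum_b|\pi_{b+1}(l)-\pi_b(l)|.
\]
Since $I_l$ is an interval, $b\mapsto\pi_b(l)$ is unimodal with values in $[0,1]$. The last term is thus at most $2$.

Suppose that $n_b\pi_{b+1}(l)>0$. Every $k$ with $b(k)=b$ has $X_k>2^{-b-1}>X_{l-1}$, so $k\ge l$ and $x_k\ge x_l$. Also $2^{-b-2}<X_l\le X_k\le2^{-b}$, which leaves at most two values of $b$. All but one of these $n_b$ intervals $I_k$ lie inside $C_b$, so $(n_b-1)x_l\le2^{-b-1}$. As $\pi_{b+1}(l)\le\min\{1,2^{b+2}x_l\}$, we get $n_b\pi_{b+1}(l)\le3$. The middle term is therefore at most $6$.
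\end{proof}

\section{TWO SCHEDULING POLICIES}\label{sec:policies}

\subsection{Tilted Halving}

The first policy uses no feedback. It constructs the vector $S(t)$ on finer and finer time grids. Throughout, $L$ denotes a power of two, and a \emph{block} of length $L$ is an interval between consecutive multiples of $L$. Let $K$ be the least power of two with $K\ge256/\eps$. Let $L^*$ be the least power of two with $L^*x_e\ge K$ for every pair $e$.

On each channel, let $E_k(t)=\sum_{l\le k}S_l(t)-tX_k$ be the error of prefix $k$. Define
\begin{equation}\label{eq:r}
r(L)=\min\big(\{n\}\cup\{1\le k<n:\ LX_k\ge K\text{ and }Lx_{k+1}\ge K\}\big).
\end{equation}
Then $r(L)\ge r(2L)$, and $r(L)=n$ for $L\le K$. When the policy splits a block of length $L$, it cancels the errors of the prefixes $k\ge r(L)$.

To account for these corrections, let $g(s)=8/s$ for $s>K/2$ and $g(s)=0$ otherwise. If $e$ is the $k$th pair of its channel, put
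\[
\tau_e(L)=g(Lx_k)+g(LX_k),\qquad w_e(L)=\prod_{2\le L'\le L}\big(1-\tau_e(L')\big)^{-1},
\]
where $L'$ ranges over powers of two. Summing two geometric series gives $\sum_L\tau_e(L)\le64/K\le\eps/4$. Hence
\begin{equation}\label{eq:w}
1\le w_e(L)\le(1-\eps/4)^{-1}\le8/7.
\end{equation}

An \emph{$L$-rounding} of $y$ is a vector $B$ from Lemma~\ref{lem:round}, chosen by a fixed rule, for the following families. The first consists of all prefixes of all channels. For the second, sort the pairs of each node by $w_e(L)$ and take all initial segments, including the whole list. Summation by parts and Eq.~\eqref{eq:w} give, for every node $i$,
\begin{equation}\label{eq:abel}
\Big|\sum_jw_{ij}(L)(B_{ij}-y_{ij})\Big|\le2,\qquad
\Big|\sum_j\frac{B_{ij}-y_{ij}}{w_{ij}(L)}\Big|\le2.
\end{equation}

At each multiple $t$ of $L^*$, let $S(t)$ be the $L^*$-rounding of $tx$. Then, for $L=L^*,L^*/2,\dots,2$, split each block $(t_0,t_1]$ of length $L$ as follows. Write $A=S(t_1)-S(t_0)$ for its \emph{increment}.
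\begin{enumerate}
\item On each channel, let $r=r(L)$. If $r=n$, set the tilt $z$ to zero on that channel. Otherwise put
\[
\delta_k=-\tfrac12\big(E_k(t_0)+E_k(t_1)\big)\quad(k\ge r),\qquad Q=\{k\le r:LX_k>K/2\},
\]
and set
\begin{equation}\label{eq:tilt}
z_k=\begin{cases}
\delta_k-\delta_{k-1},&k>r,\\
\delta_rA_k/A(Q),&k\in Q,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
\item Let $B$ be the $(L/2)$-rounding of $y=A/2+z$, taken over all channels together. Set $S(t_0+L/2)=S(t_0)+B$.
\end{enumerate}
In slot $t$ the policy schedules $S(t)-S(t-1)$.

Leaving the lightest pairs out of $Q$ ensures that no pair is tilted substantially at many levels. Any $S(t)$ can be computed with at most $2+\log_2L^*$ roundings. For rational targets, this takes time polynomial in the input size and $\log t$.

\subsection{Tilted Random Matching}

The second policy uses acknowledgments. Each channel keeps a counter $\lambda_\nu$, initially zero, for each transfer of Section~\ref{sec:tools}. Let $\gamma_\nu=\eps\,x(U_\nu)/11$ and $\sgn0=0$. In slot $t$, each channel computes
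\begin{equation}\label{eq:q}
q(t)=x+\sum_\nu\gamma_\nu\sgn\big(\lambda_\nu(t-1)\big)\,u_\nu.
\end{equation}
By Lemma~\ref{lem:transfer},
\begin{equation}\label{eq:qclose}
|q_{ij}(t)-x_{ij}|\le\eps x_{ij}.
\end{equation}
Hence $q(t)$ is nonnegative, its channel sums equal one, and its node sums are at most $(1+\eps)(1-\eps)\le1$. By Lemma~\ref{lem:round}, the policy can sample a matching that contains each pair with probability $q_{ij}(t)$. It schedules this matching. Each channel then sets
\begin{equation}\label{eq:update}
\begin{aligned}
\eta(t)&=W(t)-W(t-1)-\big(x-q(t)\big),\\
\lambda_\nu(t)&=\lambda_\nu(t-1)-\gamma_\nu\sgn\big(\lambda_\nu(t-1)\big)+\sum_{k\in U_\nu}\eta_k(t).
\end{aligned}
\end{equation}

\section{DEFICITS UNDER TILTED HALVING}\label{sec:th}

We first check the construction on each channel.

\begin{lemma}\label{lem:channel}
For every block of length $L\le L^*$ and every channel, the following hold.
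\begin{enumerate}[label=(\roman*)]
\item $A\ge0$, $A(P_n)=L$, and $|A(P_k)-LX_k|\le4$ for all $k$.
\item At both endpoints, $E_n=0$ and $|E_k|<1$ for all $k\ge r(2L)$.
\item If $L\ge2$, the tilt is well defined. It satisfies $|z(P_k)|<1$ for all $k$, $|z_k|<1$ for $k\le r(L)$, and $|z_e|\le\tau_e(L)A_e/2$ for every pair $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $L=L^*$, (i) and (ii) follow from Lemma~\ref{lem:round} and $L^*x_e\ge2$. We show that (i) and (ii) for a block imply (iii), and then (i) and (ii) for both halves.

Let $r=r(L)$. If $r=n$, then (iii) is trivial, so suppose $r<n$. Since $r\ge r(2L)$, we have $|\delta_k|<1$ for $k\ge r$. The set $Q$ is $P_r$ minus a prefix of airtime at most $K/(2L)\le X_r/2$. By (i) and $LX_r\ge K\ge32$,
\[
A(Q)\ge LX_r/2-8\ge LX_r/4>0.
\]
For $k\in Q$, this gives $|z_k|\le4A_k/(LX_k)=g(LX_k)A_k/2$. For $k>r$, we have $Lx_k\ge K$ and $A_k\ge Lx_k-8\ge Lx_k/2$. Hence $|z_k|<2\le g(Lx_k)A_k/2$. The entries of $z$ on $P_r$ have a common sign and sum to $\delta_r$, while $z(P_k)=\delta_k$ for $k\ge r$. This proves (iii).

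Since $\tau_e(L)\le1$, we have $0\le y\le A$, and therefore $0\le B\le A$. Also $y(P_n)=L/2$ is an integer, so $B(P_n)=L/2$. For the increment $A'\in\{B,A-B\}$ of either half,
\[
|A'(P_k)-LX_k/2|\le\tfrac12|A(P_k)-LX_k|+|z(P_k)|+1\le4.
\]
This proves (i). At the midpoint $t'$,
\begin{equation}\label{eq:mid}
E_k(t')=\tfrac12\big(E_k(t_0)+E_k(t_1)\big)+z(P_k)+\big(B(P_k)-y(P_k)\big).
\end{equation}
For $k\ge r(L)$ the first two terms cancel. Together with $r(L)\ge r(2L)$, this proves (ii).
\end{proof}

Next we show that the corrections on different channels never overload a node.

\begin{lemma}\label{lem:node}
For every block of length $L\le L^*$ and every node $i$,
\begin{equation}\label{eq:load}
(1-\eps/4)L\rho_i-4\le\sum_jA_{ij}\le\frac{L\rho_i}{1-\eps/4}+4.
\end{equation}
Moreover, $S(t)-S(t-1)$ is a matching for every $t\ge1$.
\end{lemma}

\begin{proof}
For a block of length $L$, let $\Phi^+=\sum_jw_{ij}(L)A_{ij}$ and $\Phi^-=\sum_jA_{ij}/w_{ij}(L)$. By Lemma~\ref{lem:channel}(iii), both $y_e$ and $A_e-y_e$ lie between $(1-\tau_e(L))A_e/2$ and $(1+\tau_e(L))A_e/2$. The definition of $w$ gives
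\[
(1+\tau_e(L))\,w_e(L/2)\le w_e(L),\qquad \frac{1-\tau_e(L)}{w_e(L/2)}=\frac1{w_e(L)}.
\]
By Eq.~\eqref{eq:abel}, either half of the block therefore satisfies
\[
\Phi^+_{\rm half}\le\Phi^+/2+2,\qquad \Phi^-_{\rm half}\ge\Phi^-/2-2.
\]
These recursions preserve the bounds
\[
\Phi^+\le\frac{L\rho_i}{1-\eps/4}+4,\qquad \Phi^-\ge(1-\eps/4)L\rho_i-4.
\]
The bounds hold at $L=L^*$ by Eq.~\eqref{eq:w} and by Eq.~\eqref{eq:abel} at the two endpoints. Since $\Phi^-\le\sum_jA_{ij}\le\Phi^+$, Eq.~\eqref{eq:load} follows.

At $L=K\le L^*$, Eq.~\eqref{eq:load} gives $\sum_jA_{ij}\le(1-3\eps/4)K+4\le K$. Blocks of length $L\le K$ are split with $z=0$, so each half receives at most $\lceil\frac12\sum_jA_{ij}\rceil$ transmissions of node $i$. By induction, $\sum_jA_{ij}\le L$ for all $L\le K$. At $L=1$, this and Lemma~\ref{lem:channel}(i) show that $A$ is a matching.
\end{proof}

An error that is no longer corrected can grow for only $\log_2K$ levels.

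\begin{lemma}\label{lem:coast}
Let $L\le L^*$, and let $U$ be a prefix or a singleton $\{k\}$ with $k\le r(L)$. Write $e_U(t)=\sum_{l\in U}S_l(t)-t\,x(U)$. If $Lx(U)<K$ and $|e_U|\le\beta$ at all multiples of $L$, then $|e_U(t)|\le\beta+2\log_2K+1$ for all $t$.
\end{lemma}

\begin{proof}
Eq.~\eqref{eq:mid} holds with $U$ in place of $P_k$. At length $L$ and at all smaller lengths, $|z(U)|<1$ by Lemma~\ref{lem:channel}(iii) and the monotonicity of $r$. Each level thus raises the bound at grid points by at most $2$. After at most $\log_2K$ levels, the block length $L'$ satisfies $L'=1$ or $L'x(U)<1$. In the first case, every time is a grid point. In the second, $S$ is nondecreasing and $t\,x(U)$ changes by less than one within a block. The bound at interior times is then larger by at most one.
\end{proof}

\begin{theorem}\label{thm:th}
For any $N$ and $M$ and any target with slack $\eps\in(0,1/2]$, Tilted Halving schedules a matching in every slot, and
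\[
|S_{ij}(t)-tx_{ij}|\le4\log_2(1/\eps)+40\qquad\forall\, i,j,t.
\]
If the channels are reliable, the same bound holds for $|W_{ij}(t)|$, and $a_i(t)\le20/\mu_i$ for all $i$ and $t$.
\end{theorem}

\begin{proof}
Feasibility is Lemma~\ref{lem:node}. Fix pair $k$ of some channel. Its error is $E_k-E_{k-1}$, where $E_0=0$. Let $L$ be the largest power of two with $Lx_k<K$. Then $2L\le L^*$, and Eq.~\eqref{eq:r} gives
\[
r(2L)\le k\le r(L).
\]
By Lemma~\ref{lem:channel}(ii), $|E_k|<1$ at all multiples of $L$.

We claim that $|E_{k-1}|\le2\log_2K+2$ at these times. This is clear if $k=1$. If $2LX_{k-1}\ge K$, then $r(2L)\le k-1$ and Lemma~\ref{lem:channel}(ii) applies again. Otherwise, let $L'$ be the largest power of two with $L'X_{k-1}<K$. Then $2L\le L'\le L^*/2$. Both $2L'X_{k-1}$ and $2L'x_k$ are at least $K$, so $r(2L')\le k-1$. Hence $|E_{k-1}|<1$ at multiples of $L'$, and Lemma~\ref{lem:coast} for $P_{k-1}$ proves the claim.

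Now apply Lemma~\ref{lem:coast} to $\{k\}$ with $\beta=2\log_2K+3$. The error of pair $k$ never exceeds $4\log_2K+4$. As $K<512/\eps$, the stated bound follows.

For the AoI, let $L$ be the least power of two with $L\rho_i\ge5$. Then $L\le L^*$ and $L<10/\rho_i$. By Eq.~\eqref{eq:load}, node $i$ transmits in every block of length $L$. With reliable channels $\mu_i=\rho_i$, so $a_i(t)\le2L<20/\mu_i$.
\end{proof}

\section{DEFICITS UNDER TILTED RANDOM MATCHING}\label{sec:trm}

Fix a channel and write $\kappa=\kappa_j$. Each counter has its own restoring drift, which is proportional to our bound on its noise variance.

\begin{lemma}\label{lem:counter}
Let $\alpha=\eps/(220\kappa)$. Then $\EE\cosh(\alpha\lambda_\nu(t))\le3$ for all $\nu$ and $t$.
\end{lemma}

\begin{proof}
Condition on the history before the matching of slot $t$ is sampled, and drop $t$ from the notation. Write $U=U_\nu$, $Y_U=\sum_{k\in U}Z_k/p_k$ and $Y=Y_{P_n}$. Their means are $q(U)$ and $1$. By Eqs.~\eqref{eq:deficit} and~\eqref{eq:update},
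\[
\eta(U)=-\big(Y_U-q(U)\big)+\theta(U)(Y-1).
\]
Thus $\eta(U)$ has mean zero.

Let $P=\max_k1/p_k\le\kappa$. Only one pair transmits on the channel, so $Y_U,Y\in[0,P]$ and $|\eta(U)|\le2\kappa$. Eq.~\eqref{eq:qclose} gives $\operatorname{Var}(Y_U)\le Pq(U)\le\frac32\kappa x(U)$. The Cauchy--Schwarz inequality gives
\[
\theta(U)^2\operatorname{Var}(Y)\le P\,x(U)\sum_k\theta_k^2/x_k=\kappa x(U).
\]
Hence $\EE[\eta(U)^2]\le5\kappa x(U)$.

Put $h=\alpha\gamma_\nu\le1/4$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain
\[
\EE e^{\pm\alpha\eta(U)}\le1+5\alpha^2\kappa x(U)=1+h/4.
\]
For $s\ge0$, the inequalities $\cosh h\le1+h^2$, $\sinh h\ge h$ and $\sinh s\ge\cosh s-1$ give
\[
\cosh(s-h)\le(1-3h/4)\cosh s+h.
\]
Take $s=\alpha|\lambda_\nu(t-1)|$. If $s=0$, no drift is applied, and the right side is still at least $\cosh0$. Therefore
\[
\EE\cosh(\alpha\lambda_\nu(t))\le(1+h/4)\big[(1-3h/4)\cosh s+h\big]\le(1-h/2)\cosh s+3h/2.
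\]
Averaging over the history and using induction from $\lambda_\nu(0)=0$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:trm}
For any $N$ and $M$, any success probabilities, and any target with slack $\eps\in(0,1/2]$, Tilted Random Matching satisfies
\[
\EE\cosh\Big(\frac{\eps\,W_{ij}(t)}{2000\,\kappa_j}\Big)\le3\qquad\forall\,i,j,t.
\]
In particular, $\EE[W_{ij}(t)^2]^{1/2}\le4000\,\kappa_j/\eps$, and $\PP(|W_{ij}(t)|\ge R)\le6e^{-\eps R/(2000\kappa_j)}$ for all $R\ge0$.
\end{theorem}

\begin{proof}
On each channel, $\eta(t)$ has zero sum. By Lemma~\ref{lem:transfer} and Eqs.~\eqref{eq:q} and~\eqref{eq:update},
\[
\sum_\nu\big(\lambda_\nu(t)-\lambda_\nu(t-1)\big)u_\nu=\eta(t)-\big(q(t)-x\big)=W(t)-W(t-1).
\]
Hence $W(t)=\sum_\nu\lambda_\nu(t)u_\nu$. Since $\sum_\nu|u_\nu(l)|\le9$, the number $W_l(t)/9$ is a fixed convex combination of zero and the numbers $\pm\lambda_\nu(t)$. Convexity and Lemma~\ref{lem:counter} give $\EE\cosh(\alpha W_l(t)/9)\le3$, and $\alpha/9\ge\eps/(2000\kappa)$. The remaining claims follow from $\cosh s\ge1+s^2/2$ and $\cosh s\ge e^{|s|}/2$.
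\end{proof}

\begin{corollary}\label{cor:targets}
For every first-stage target of TSDM with slack $\eps$, Tilted Random Matching gives node $i$ throughput $\mu_i$ almost surely, and
\[
\lim_{t\to\infty}\frac1t\,\EE\Big[\Big(\sum_{s\le t}Z_i(s)-t\mu_i\Big)^2\Big]=\sum_j\sigma_{ij}^2,\qquad
\sup_t\EE[a_i(t)]\le\frac1{(1-\eps)\mu_i}.
\]
\end{corollary}

\begin{proof}
By Eqs.~\eqref{eq:deficit} and~\eqref{eq:theta},
\[
t\mu_i-\sum_{s\le t}Z_i(s)=\sum_j\frac{\sigma_{ij}}{\sqrt{v_j}}\,G_j(t)+\sum_jp_{ij}W_{ij}(t).
\]
Both sums are $o(t)$ almost surely, by the martingale strong law and by Theorem~\ref{thm:trm} with the Borel--Cantelli lemma.

As in~\cite{tsdm}, the martingales $G_j$ are orthogonal, because their increments are independent and centered given the past and the matching. Also $\sum_{s\le t}\EE q_{ij}(s)=tx_{ij}-\EE W_{ij}(t)$. Thus, as $t\to\infty$,
\[
\EE[G_j(t)^2]=\sum_{s\le t}\sum_i\EE[q_{ij}(s)]\Big(\frac1{p_{ij}}-1\Big)=tv_j+O(1).
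\]
The deficits are bounded in mean square, so the variance claim follows.

Finally, by Eq.~\eqref{eq:qclose}, node $i$ delivers in each slot with conditional probability at least $(1-\eps)\mu_i$. Its AoI is therefore dominated by a geometric variable with this parameter.
\end{proof}

\section{OPTIMALITY OF THE TWO BOUNDS}\label{sec:lower}

For reliable channels we use the following theorem of Schmidt.

\begin{lemma}[\cite{schmidt}]\label{lem:schmidt}
There is an absolute constant $c_0>0$ such that any points $\zeta_1,\dots,\zeta_n\in[0,1)$ satisfy
\[
\max_{s\le n}\ \sup_{0<\omega\le1}\big|\#\{l\le s:\zeta_l<\omega\}-s\omega\big|\ge c_0\ln n.
\]
\end{lemma}

\begin{theorem}\label{thm:lowlog}
Let $0<\eps\le1/16$ and $n=\lfloor1/(2\sqrt\eps)\rfloor$. There is a target with $M=n$, $N=2n$, slack $\eps$ and all $x_{ij}>0$, for which every sequence of matchings has lag at least $\frac{c_0}{2}\ln n-1$. This is $\Omega(\log(1/\eps))$ as $\eps\to0$.
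\end{theorem}

\begin{proof}
For $1\le k\le n$, define the matching
\[
\mathsf M_k=\{(i,i+1):i<k\}\cup\{(k,1)\}\cup\{(i,i):k<i\le n\}.
\]
Let $H$ be the average of their $2n\times n$ indicator matrices. Its support has at most $3n$ pairs. These $n$ matchings are the only ones in the support. Indeed, if channel $1$ is given to node $k$, the assignments of nodes $1,\dots,k-1$ are forced in increasing order. Those of nodes $n,\dots,k+1$ are forced in decreasing order.

Set $x_{ij}=(1-2\eps)H_{ij}+\eps/n$. The channel sums equal one, and the node sums equal $1-\eps$ or $\eps$. Suppose that a sequence of matchings has lag $D<\infty$. Call a slot \emph{good} if its matching is some $\mathsf M_k$.

In the first $T$ slots, pairs in the support of $H$ are used at least $(1-2\eps)nT-3nD$ times. Any slot that is not good uses at most $n-1$ of them. The number of such slots is thus at most
\[
2\eps nT+3nD\le\frac T{2n}+3nD.
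\]
For a large multiple $T$ of $n$, this is less than $T/n$. Hence there are $n$ consecutive good slots, with matchings $\mathsf M_{k_1},\dots,\mathsf M_{k_n}$.

For $k<n$, the pair $(k,k+1)$ belongs to $\mathsf M_{k_l}$ exactly when $k_l>k$. Its target differs from $(n-k)/n$ by at most $2\eps$. Applying the lag bound at both ends of the first $s\le n$ of these slots gives
\[
\big|\#\{l\le s:k_l\le k\}-sk/n\big|\le2D+2\eps n\le2D+1.
\]
This also holds for $k=n$. Put $\zeta_l=(k_l-1)/n$. Then $\zeta_l<\omega$ exactly when $k_l\le\lceil\omega n\rceil$. The expression in Lemma~\ref{lem:schmidt} is therefore at most $2D+2$, so $2D+2\ge c_0\ln n$.
\end{proof}

With failures, a nearly saturated node behaves like a queue in heavy traffic.

\begin{theorem}\label{thm:lowlin}
Let $0<\eps\le1/128$ and $0<p\le1/2$. Consider three nodes and two channels with all $p_{ij}=p$. There is a target with slack $\eps$ and $\kappa_1=\kappa_2=1/p$ for which every policy satisfies
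\[
\max_{i,j}\ \sup_t\ \EE|W_{ij}(t)|\ge\frac1{512\,p\,\eps}.
\]
\end{theorem}

\begin{proof}
On both channels, take $x_{1j}=(1-\eps)/2$, $x_{2j}=x_{3j}=(1+\eps)/4$ and $\theta=x$. Let $V=W_{11}+W_{12}$, and let $\xi_j$ be the increment of $G_j$ in a given slot. Given the past and the matching, $\xi_1$ and $\xi_2$ are independent and centered. Each has variance $1/p-1\ge1/(2p)$ and absolute value at most $1/p$.

If node $1$ uses channel $j$, and $j'$ is the other channel, the increment of $V$ is
\[
-\eps+\tfrac{1+\eps}2\xi_j-\tfrac{1-\eps}2\xi_{j'}.
\]
If node $1$ is not scheduled, the increment is $1-\eps-\frac{1-\eps}2(\xi_1+\xi_2)$. In both cases it is at least $-\eps+\xi$, where $\xi$ is centered, $|\xi|\le1/p$, and $\EE\xi^2\ge1/(8p)$.

Let $\Lambda=\sup_t\EE|V(t)|$, which we may assume finite, and let $R=2\Lambda$. By Markov's inequality, $\PP(|V(t)|\le R)\ge1/2$. Let $f$ be the continuously differentiable function that is zero to the left of $[-R-1/p,R+1/p]$, has $f''=1$ on this interval, and is linear to its right. Then $f$ is convex and $0\le f'\le2R+2/p$.

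Adding $\xi$ cannot lower the conditional mean of $f(V)$, and raises it by at least $1/(16p)$ when $|V|\le R$. Hence
\[
\EE f(V(t+1))-\EE f(V(t))\ge\frac1{32p}-\eps\Big(4\Lambda+\frac2p\Big).
\]
Since $f$ is Lipschitz, $\EE f(V(t))$ is bounded, so the right side cannot be positive. This gives
\[
\Lambda\ge\frac1{128p\eps}-\frac1{2p}\ge\frac1{256p\eps}.
\]
The claim follows from $|V|\le|W_{11}|+|W_{12}|$.
\end{proof}

\section{CONCLUSIONS}\label{sec:conclusion}

With fully booked channels and node slack $\eps$, matchings can track fixed pairwise targets with an error bound that does not depend on the network size. The optimal worst-case order is $\log(1/\eps)$ for reliable channels and $\kappa/\eps$ under independent failures. Three questions are not settled here. Our upper bounds do not cover zero slack. They do not describe the transition between the two orders when failures are rare. Finally, the AoI guarantees hold only up to constant factors, so they do not determine the exact throughput--AoI region.

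\end{document}
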